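# The Price of Noisy Feedback in Secrecy Encoding over Binary Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amariucai and Wei showed that feedback over binary symmetric channels gives a positive secrecy rate against a less noisy eavesdropper, even when the feedback channel uses are counted. They left open the question of an upper bound that accounts for the noise on both links. We prove three such bounds, for independent noises and a transmission schedule fixed in advance. Let $C$ be the larger of the two legitimate capacities. Suppose that, on each link, the eavesdropper's squared correlation with the input is at least $Q$ times the receiver's. With any number of rounds, the secrecy rate is at most $(2+o(1))C\ln\ln Q/\ln Q$ as $Q\to\infty$. With $r\ge2$ rounds it is at most $40C(4/Q)^{1/(r-1)}$, and with three rounds it is $O(C/Q)$. For identical links and an eavesdropper whose crossover probability stays bounded away from zero, two consequences follow. The secrecy capacity is a vanishing fraction of the capacity with public discussion, and the scheme of Amariucai and Wei is within a constant factor of the best three-round protocol. Beyond three rounds the bounds are not shown to be tight.

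**Index Terms:** Eavesdropper Channel, Secrecy Capacity, Binary Symmetric Channels, Noisy Feedback, Converse.

## I. Introduction

When the eavesdropper (Eve) has a less noisy channel than the receiver (Bob), the transmitter (Alice) cannot send any secret message by one-way coding [2], [3]. Maurer [4] and Ahlswede and Csiszár [5] showed that a free public channel removes this obstacle. For independent binary symmetric channels (BSCs) with crossover probabilities $\epsilon$ to Bob and $\delta$ to Eve, the capacity with public discussion is
$$C_{pd}=h(\epsilon+\delta-2\epsilon\delta)-h(\epsilon),$$
where $h$ is the binary entropy. This is at least a fraction $4\delta(1-\delta)$ of Bob's capacity, however weak his channel is.

Amariucai and Wei [1] replaced the public channel by a second eavesdropped BSC and charged for every channel use in either direction. Their secrecy rate remains positive, but on weak links it is far below $C_{pd}$. In their conclusions they leave open the problem of an upper bound for imperfect channels. The question is whether the loss belongs to their scheme or to the model.

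Ahmadi and Safavi-Naini [6] bound the key rate over a pair of broadcast channels for any number of rounds. For identical links their bound equals $C_{pd}$. Gohari and Kramer [7] give more general bounds, using dependence balance [8] and auxiliary receivers [9]. However, all these key bounds remain valid when a free public channel is added. They therefore cannot fall below $C_{pd}$.

Limited discussion is better understood for memoryless sources and noiseless messages [10], [11]. Those results do not apply here. Channel inputs may be chosen adaptively, and Eve does not see what the legitimate parties actually receive. The effect of a large channel quality ratio was studied in [12], but for Maurer's satellite model with free discussion.

This paper establishes the following for the model of [1].

- No amount of interaction keeps more than a fraction $(2+o(1))\ln\ln Q/\ln Q$ of the capacity secret. To our knowledge, this is the first converse for this model that separates it from public discussion by an unbounded factor.
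- For a fixed number $r\ge2$ of rounds, the fraction is $O(Q^{-1/(r-1)})$.
- For three rounds, which covers every configuration in [1], the fraction is $O(1/Q)$. The scheme of [1] attains this order when the links are identical and $\delta$ is bounded away from zero.

Section II gives the model and two estimates of the dependence between Alice and Bob. Sections III, IV and V prove the three bounds, and Section VI concludes. One proof is deferred to the Appendix.

## II. The Kernel

### A. The Model and the Dependence Created

Symbols are signs $\pm1$, and information is measured in nats. As in [1], the forward link has crossover probabilities $\epsilon_f$ to Bob and $\delta_f$ to Eve. The feedback link has $\epsilon_b$ to Alice and $\delta_b$ to Eve. All four are less than $1/2$. We use the correlations $\rho=1-2\epsilon$ and $\sigma=1-2\delta$.

A BSC of correlation $x$ has capacity $c(x)=\sum_{k\ge1}x^{2k}/(2k(2k-1))$, so
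$$x^2/2\le c(x)\le\min\{x^2\ln2,\ x^2/2+x^4/5\}.\tag{1}$$
Put
$$C=\max\{c(\rho_f),c(\rho_b)\},\qquad Q=\min\{\sigma_f^2/\rho_f^2,\ \sigma_b^2/\rho_b^2\},$$
and assume $Q\ge1$.

**Definition 1.** A *protocol* of length $n$ fixes in advance a direction for each time $t$, with correlations $\rho_t,\sigma_t$. Alice and Bob start with independent finite-valued variables $A_0,B_0$. At a forward time, the input $X_t$ is a function of $A_{t-1}$. Bob receives $Y_t$, Eve receives $Z_t$, and the views become $A_t=A_{t-1}$ and $B_t=(B_{t-1},Y_t)$. Feedback times are symmetric. All noises are independent. The protocol has *$r$ rounds* if the times split into $r$ consecutive intervals, possibly empty, of alternating direction.

Write $A=A_n$ and $B=B_n$. At the end, the parties compute $K=K(A)$ and $\hat K=\hat K(B)$ in a set of size $e^{O(n)}$. A rate $R$ is *achievable* if, along a sequence of protocols with $n\to\infty$,
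$$\Pr\{K\ne\hat K\}\to0,\qquad \liminf\tfrac1nH(K|Z^n)\ge R.$$
The supremum of achievable rates is $C_K$, or $C_K^{(r)}$ for $r$ rounds.

The definition covers secret keys and secret messages in either direction. It also covers partial secrecy, since only Eve's equivocation is measured.

By Fano's inequality, $\eta=\max\{H(K|\hat K),H(\hat K|K)\}$ is $o(n)$. We write $m=\sum_tc(\rho_t)\le nC$. By (1), $\sum_t\rho_t^2\le2m$.

Let $D(x\|y)$ be the divergence between signs of means $x$ and $y$. Pinsker's inequality and the $\chi^2$ bound give
$$(x-y)^2/2\le D(x\|y)\le(x-y)^2/(1-y^2).\tag{2}$$
Hence, for any random sign $S$,
$$I(S;T|T')\ge\tfrac12\mathbf E\big(\mathbf E[S|T,T']-\mathbf E[S|T']\big)^2.\tag{3}$$

For $1\le q\le Q$, an *observer of quality $q$* sees $V_t=X_tG_t$. Here the $G_t$ are fresh independent signs of mean $\rho_t\sqrt q$. Eve can simulate such an observer by adding noise to $Z^n$. Let $V_{(t)}$ consist of the $V_s$ with $s<t$ on the same link as $t$. Define
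$$\xi_t=X_t-\mathbf E[X_t|V_{(t)}],\qquad M(q)=\sum_t\rho_t^2\,\mathbf E\xi_t^2.$$
Thus $M(q)\in[0,2m]$ is the signal energy that the observer cannot predict. The usual dependence balance argument [4], [8] bounds what the links create in terms of $M$.

**Proposition 2.** *We have $I(A;B)\le m$. For an observer of quality $q$,*
$$I(A;B|V^n)\le\tfrac12M(q)+\frac{2m}{5Q}.$$

*Proof:* At a forward time,
$$I(A_t;B_t|V^t)=I(A_{t-1};B_{t-1}|V^t)+I(A_{t-1};Y_t|B_{t-1},V^t).$$
The first term is at most $I(A_{t-1};B_{t-1}|V^{t-1})$, because $V_t$ is generated from $A_{t-1}$ and fresh noise. The second is at most
$$H(Y_t|V_{(t)})-H(Y_t|X_t)=c(\rho_t)-\mathbf E\,c\big(\rho_t\mathbf E[X_t|V_{(t)}]\big)\le\tfrac12\rho_t^2\mathbf E\xi_t^2+\tfrac15\rho_t^4.$$
Feedback times are symmetric. Sum over $t$ and use $\rho_t^2\le1/Q$. The same argument without $V^n$ gives $I(A;B)\le m$. ∎

In particular $H(K)\le m+\eta$, and $C_K\le C$.

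### B. The Dependence That Cannot Be Spent

Agreeing on a key uses up dependence. The central step of the paper is to show that the dependence due to signals which a very good observer cannot predict is almost impossible to use up.

Call $(U_A,U_B)$ a *local pair* if $U_A$ is a function of $A$ and one noise, and $U_B$ is a function of $B$ and another. The two noises must be independent of each other and of $(A,B)$.

**Proposition 3.** *Let $U=(U_A,U_B)$ be a finite-valued local pair, with $\iota_A=I(U_A;A)$ and $\iota_B=I(U_B;B)$. For $1\le q'\le Q$,*
$$I(A;B|U)\ge\tfrac12M(q')-4\sqrt{\frac{m(3m+2\iota_A+2\iota_B)}{q'}}.$$

*Proof:* Take an observer $V^n$ of quality $q'$ whose noise $G^n$ is independent of $(A,B,U)$, with prediction errors $\xi_t$. At a forward time put
$$d_t=\mathbf E[Y_t|A_{t-1},B_{t-1},U],\qquad y_t=\mathbf E[Y_t|B_{t-1},U].$$
By the chain rule, (3), and $x^2/2\ge ax-a^2/2$,
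$$\begin{aligned}I(A_t;B_t|U)-I(A_{t-1};B_{t-1}|U)&\ge\tfrac12\mathbf E(d_t-y_t)^2\\&\ge\rho_t\mathbf E[\xi_t(d_t-y_t)]-\tfrac12\rho_t^2\mathbf E\xi_t^2.\end{aligned}$$
Since $\xi_t$ is a function of $(A_{t-1},G^n)$,
$$\mathbf E[\xi_td_t]=\mathbf E[\xi_tY_t]=\rho_t\mathbf E[\xi_tX_t]=\rho_t\mathbf E\xi_t^2.$$
Treat feedback times symmetrically and sum:
$$I(A;B|U)\ge\tfrac12M(q')-\sum_t\rho_t\mathbf E[\xi_ty_t].\tag{4}$$

We bound the part of the last sum over forward times, written $\sum_f$. Let $V_f$ be the observer's forward symbols, and let $T$ be any function of $(B,U)$. Data processing, (3) and Jensen's inequality give
$$I(T;A)\ge I(T;V_f)=\sum_fI(T;V_t|V_{(t)})\ge\frac{q'}2\sum_f\rho_t^2\,\mathbf E\big(\mathbf E[\xi_t|T]\big)^2.\tag{5}$$

Applying Cauchy–Schwarz directly to (4) would be too costly, since both factors would grow with the information in $U$. We therefore split $y_t=y_t^\circ+(y_t-y_t^\circ)$, where $y_t^\circ=\mathbf E[Y_t|B_{t-1},U_B]$. In each part, one factor is controlled by $m$ alone.

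The first part is a function of $T=(B,U_B)$, for which $I(T;A)=I(A;B)\le m$. With $m_f=\sum_fc(\rho_t)$,
$$\tfrac12\sum_f\mathbf E(y_t^\circ)^2\le\sum_f\big[\ln2-H(Y_t|B_{t-1})+I(U_B;Y_t|B_{t-1})\big]\le m_f+\iota_B.$$

The second part is a function of $T=(B,U)$, for which $I(T;A)\le m+\iota_A$. By (3),
$$\tfrac12\sum_f\mathbf E(y_t-y_t^\circ)^2\le\sum_fI(U_A;Y_t|B_{t-1},U_B)\le I(U_A;B,U_B)\le m.$$

Cauchy–Schwarz and (5), applied to each part, yield
$$\sum_f\rho_t\mathbf E[\xi_ty_t]\le2\sqrt{m/q'}\,\Big(\sqrt{m_f+\iota_B}+\sqrt{m+\iota_A}\Big).$$
The feedback times obey the same bound with $m-m_f$ in place of $m_f$ and with $\iota_A,\iota_B$ exchanged. The four square roots sum to at most $2\sqrt{3m+2\iota_A+2\iota_B}$. Substitute into (4). ∎

## III. The First Bound: Unlimited Interaction

The two propositions charge the key to the energy that one observer can predict and a weaker one cannot. There are many disjoint ranges of quality, and one of them must hold little energy. This averaging over the quality of side information is in the spirit of [13].

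**Theorem 4.** *For every integer $J\ge1$,*
$$C_K\le C\left(\frac1J+12\,Q^{-1/(2J)}\right).\tag{6}$$
*Consequently, as $Q\to\infty$, uniformly in the channel parameters,*
$$C_K\le(2+o(1))\,C\,\frac{\ln\ln Q}{\ln Q}.\tag{7}$$

*Proof:* Let $L=Q^{1/J}$ and $q\in\{1,L,\dots,L^{J-1}\}$. Take an observer $V^n$ of quality $q$, with forward part $V_f$ and feedback part $V_b$. Since $K$ is a function of $A$,
$$H(K|Z^n)\le H(K|V^n)\le\eta+I(K;B|V^n)=\eta+I(A;B|V^n)-I(A;B|V^n,K).\tag{8}$$

The variables $U_A=(K,V_f)$ and $U_B=V_b$ form a local pair. By (1),
$$\iota_A+\iota_B\le H(K)+\sum_tc(\rho_t\sqrt q)\le m+\eta+(2\ln2)qm.$$
Hence $3m+2\iota_A+2\iota_B\le8q(m+\eta)$.

Apply Proposition 2 to the first conditional information on the right of (8), and Proposition 3 with $q'=Lq$ to the second. Since $4\sqrt8+2/5<12$,
$$H(K|Z^n)\le\eta+\tfrac12\big[M(q)-M(Lq)\big]+\frac{12(m+\eta)}{\sqrt L}.$$
Average over the $J$ values of $q$. The brackets sum to $M(1)-M(Q)\le2m$. Dividing by $n$ proves (6).

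For (7), take $J=\lfloor\ln Q/(2\ln\ln Q)\rfloor$, which makes $Q^{-1/(2J)}\le1/\ln Q$. ∎

For identical links, $C_{pd}=c(\rho)-c(\rho\sigma)\ge(1-\sigma^2)C$. This gives the announced separation.

**Corollary 5.** *Let the links be identical, with $\delta$ bounded away from zero. Then $C_K/C_{pd}\to0$ as $Q\to\infty$. In particular, this holds when $\delta\in(0,1/2)$ is fixed and $\epsilon\to1/2$.*

## IV. The Second Bound: A Fixed Number of Rounds

With few rounds, the decay is polynomial. We compare Eve with an auxiliary receiver, as in [9], whose quality decreases geometrically from one round to the next.

Let $r\ge2$ and $L=(Q/4)^{1/(r-1)}$, and assume for now that $L\ge40$. Exchanging $K$ and $\hat K$ changes the equivocation by at most $\eta$. We may therefore suppose that $K$ belongs to the sender of the last round.

In round $i$, put $q_i=L^{r-i}$ and $\tau_t=\rho_t\sqrt{q_i}\le\sigma_t/2$. Realize the legitimate channel as a cascade $X_t\to O_t\to Y_t$ of BSCs with correlations $\tau_t$ and $q_i^{-1/2}$. Each $O_t$ is generated from the sender's view, and $Y_t$ is generated from $O_t$. By induction $I(A;B|O^n)=0$, so
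$$H(K|O^n)\le\eta.\tag{9}$$

Define
$$W_t=(A_t,B_t),\quad T_t=(K,O_{t+1}^n),\quad j_t=I(Y_t;T_t|W_{t-1}),\quad k_t=I(O_t;T_t|W_{t-1}).$$
In the last round $j_t=0$, because its outputs affect neither $K$ nor any input.

**Proposition 6.** *For $t$ in round $i$, we have $k_t\le8j_t/(3q_i)$ and*
$$H(K|Z^t,O_{t+1}^n)-H(K|Z^{t-1},O_t^n)\le8j_t/q_i.$$

*Proof:* Given $W_{t-1}$, the variables $O_t\to Y_t\to T_t$ form a Markov chain, and
$$\mathbf E[O_t-\tau_tX_t|W_{t-1},Y_t]=\frac{1-\tau_t^2}{\sqrt{q_i}\,(1-\rho_t^2)}(Y_t-\rho_tX_t).$$
The coefficient is at most $q_i^{-1/2}$. By (3), $\nu=\mathbf E[O_t-\tau_tX_t|W_{t-1},T_t]$ therefore satisfies $\mathbf E\nu^2\le2j_t/q_i$. By (2), $k_t\le\frac43\mathbf E\nu^2$, which is the first claim.

Now let $S=(Z^{t-1},O_{t+1}^n)$, and put
$$\Delta=\mathbf E[X_t|K,S]-\mathbf E[X_t|S],\qquad\mu=\mathbf E[O_t-\tau_tX_t|K,S].$$
Since $Z^{t-1}$ is generated from $W_{t-1}$ and independent noise, $\mathbf E\mu^2\le\mathbf E\nu^2$. Compare $O_t$ with a sign of mean $\tau_t\mathbf E[X_t|S]$. By (2),
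$$I(K;O_t|S)\le\tfrac43\mathbf E(\tau_t\Delta+\mu)^2\le2\tau_t^2\mathbf E\Delta^2+4\mathbf E\mu^2.$$
By (3), $I(K;Z_t|S)\ge\frac12\sigma_t^2\mathbf E\Delta^2\ge2\tau_t^2\mathbf E\Delta^2$. Subtracting gives the second claim. ∎

**Theorem 7.** *For every $r\ge2$,*
$$C_K^{(r)}\le40\,C\,(4/Q)^{1/(r-1)}.$$

*Proof:* If $L<40$, this follows from $C_K\le C$. Otherwise, let round $i<r$ occupy the times $u+1,\dots,v$. Given $W_u$, its inputs are fixed and the pairs $(O_t,Y_t)$ are independent. Hence
$$j_t-k_t=H(T_v|W_{t-1},O_t^v)-H(T_v|W_t,O_{t+1}^v).$$
Summed over the round, this telescopes to at most $I(T_v;W_v)$. Proposition 6 gives $k_t\le j_t/2$. Writing $m_l$ for the contribution of round $l$ to $m$, we obtain
$$\tfrac12\sum_{t=u+1}^vj_t\le I(T_v;W_v)\le H(K)+\sum_{t>v}c(\tau_t)\le m+\eta+2\ln2\sum_{l>i}q_lm_l.$$
Both $\sum_{i<r}1/q_i$ and $\sum_{i<l}q_l/q_i$ are at most $1/(L-1)$. Sum Proposition 6 over $t$ and use (9):
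$$H(K|Z^n)\le\eta+\frac{16(1+2\ln2)(m+\eta)}{L-1}\le\eta+\frac{40(m+\eta)}L.$$
Dividing by $n$ completes the proof. ∎

## V. The Third Bound: Three Rounds

The direct schemes of [1] have two rounds, and the reversed scheme has three. For $r=3$, Theorem 7 gives only $O(C/\sqrt Q)$. We now improve this to $O(C/Q)$.

By symmetry, let Alice send rounds 1 and 3. Let $X,Y$ be the input and output vectors of round 1, and let $F$ be the output vector of round 2. Let $U$ consist of $K$ and the output of round 3, and put $B'=(B_0,Y)$. Since $U$ is generated from $A$ and independent noise,
$$I(U;A,B')=I(U;A)\le H(K)+m_3.\tag{10}$$

In round 1, Eve first halves her correlation. She then keeps each symbol independently with probability $p\in[1/2,1]$, replacing it by $0$ otherwise. Call the result $\tilde Z$.

The first step is an entropy comparison, related to those proved for the relay channel in [14].

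**Proposition 8.** *If $Q\ge8$, then for every $p$,*
$$H(K|Z^n)\le\eta+I(U;Y|\tilde Z,F)+16(m+\eta)/Q.$$

*Proof:* Let $Z^{(2)}$ be Eve's observation of round 2. She can degrade round 3 to a copy of Bob's output, with the same joint law with $(K,\tilde Z,Z^{(2)})$. Hence
$$H(K|Z^n)\le\eta+I(U;B'|\tilde Z,Z^{(2)}).\tag{11}$$

For $t$ in round 2, let $S=(\tilde Z,Z^{(2)}_{<t},F_{>t})$, and put
$$a=\mathbf E[X_t|U,S],\quad\bar a=\mathbf E[X_t|S],\quad\mu=\mathbf E[F_t-\rho_bX_t|U,S].$$
Let $g_t=I(U;F_t|B',\tilde Z,F_{>t})$. Given $(B',\tilde Z)$, the round-2 inputs are fixed and the noises are independent. Convexity of divergence therefore gives
$$g_t\ge\mathbf ED(\rho_ba+\mu\,\|\,\rho_ba)\ge\tfrac12\mathbf E\mu^2.$$

Use the identity
$$D(x\|z)=D(x\|y)+D(y\|z)+(x-y)(\operatorname{artanh}y-\operatorname{artanh}z).$$
With $\Delta=a-\bar a$ and $\rho_b^2\le1/8$, it yields
$$I(U;F_t|S)\le\mathbf ED(\rho_ba+\mu\,\|\,\rho_b\bar a)\le g_t+2\rho_b^2\mathbf E\Delta^2+2\rho_b\mathbf E|\mu\Delta|.$$
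Subtract $I(U;Z_t|S)\ge\frac12\sigma_b^2\mathbf E\Delta^2$, use $2\rho_b^2\le\sigma_b^2/4$, and complete the square:
$$I(U;F_t|S)-I(U;Z_t|S)\le g_t+4\mathbf E\mu^2/Q\le(1+8/Q)g_t.$$

The left sides sum to $H(U|\tilde Z,Z^{(2)})-H(U|\tilde Z,F)$. The $g_t$ sum to
$$g=H(U|B',\tilde Z,Z^{(2)})-H(U|B',\tilde Z,F),$$
which is at most $2m+\eta$ by (10). Thus
$$I(U;B'|\tilde Z,Z^{(2)})\le I(U;B'|\tilde Z,F)+8g/Q.$$
Finally, $B_0$ is independent of $(A_0,U,\tilde Z)$ given $(Y,F)$. So $B'$ may be replaced by $Y$ on the right, and (11) gives the claim. ∎

The remaining term is delicate, because conditioning on Bob's reply $F$ makes the noise of round 1 dependent across time. The following proposition is proved in the Appendix.

**Proposition 9.** *If $Q\ge1024$, there is $p\in[1/2,1]$ for which*
$$I(U;Y|\tilde Z,F)\le2784(m+\eta)/Q.$$

**Theorem 10.** $C_K^{(3)}\le2800\,C/Q$.

*Proof:* For $Q\ge1024$, combine Propositions 8 and 9. For smaller $Q$, use $C_K\le C$. ∎

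The scheme of [1], with its repetition-coded feedback, attains this order. The evaluation in [1] lets Eve decode by majority. Here she keeps all her observations.

**Proposition 11.** *For identical links with $\rho\le\sigma<1$, the two-round scheme of [1] with a suitable repetition length sends secret messages at rate at least $(1-\sigma^2)C/(150Q)$.*

*Proof:* Bob sends each uniform sign $X$ an odd number $N$ of times. Alice takes the majority, which has correlation $\rho'$ with $X$. She multiplies it by a code symbol and conveys the product reliably. Let $\hat X$ be Eve's conditional mean of $X$ given her $N$ observations. By [3], the secrecy rate per code symbol is at least
$$c(\rho')-\mathbf Ec(\rho'\hat X)\ge\tfrac12\rho'^2(1-\mathbf E\hat X^2).$$
Each code symbol costs $N+(\ln2)/C$ channel uses.

If $\sigma>1/2$, then $N=1$ gives rate at least $(1-\sigma^2)C/(12Q)$.

Otherwise, choose $N$ odd with $1/6\le N\sigma^2\le1/2$. By (3), $\mathbf E\hat X^2\le2Nc(\sigma)\le\ln2$. Differentiating the mean of the majority gives
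$$\rho'=a_N\int_0^\rho(1-x^2)^{(N-1)/2}dx.$$
Here $a_N$ is the mean absolute value of a sum of $N$ fair signs, and $a_N\ge\sqrt{N/3}$ by the fourth moment. Hence $\rho'\ge\frac{11}{12}\rho\sqrt{N/3}$, and the rate per code symbol is at least $0.007/Q$. The cost is at most $(3\ln2)/(2C)$, which gives the claim. ∎

**The size of the constants.** We have not optimized them, and the results are mainly of asymptotic interest. For $\epsilon=0.49$ and $\delta=0.1$ on both links, $Q=1600$. Theorem 7 then limits two-round protocols to $0.1C$, while $C_{pd}\ge0.36C$. The bound (6) falls below $C$ only when $Q>24^4$.

## VI. Conclusions

We have shown that a large loss relative to public discussion belongs to the model of [1] itself. Table I collects the results. The upper bounds hold for all four crossover probabilities with $Q\ge1$. The achievable rates are for identical links with $\delta$ bounded away from zero.

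**Table I. Fraction of the capacity $C$ that can be kept secret.**

| Resources | Achievable | Upper bound |
|---|---|---|
| Free public discussion [4] | $\Omega(1)$ | $1$ |
| Two or three noisy rounds | $\Omega(1/Q)$ | $O(1/Q)$ |
| $r\ge4$ noisy rounds | $\Omega(1/Q)$ | $O(Q^{-1/(r-1)})$ |
| Unlimited noisy rounds | $\Omega(1/Q)$ | $O(\ln\ln Q/\ln Q)$ |

In this regime, improving on [1] by more than a constant factor requires at least four rounds. No number of rounds recovers a constant fraction of the capacity. The bounds in the last two rows do not meet, and we have not determined the true order there.

## Appendix: Proof of Proposition 9

All times belong to round 1, which has length $k$. Write $\rho=\rho_f\le1/32$ and $\sigma=\sigma_f$. Put $\theta=2\rho/(p\sigma)\le4/\sqrt Q\le1/8$, so that $\mathbf E[\theta\tilde Z_t|X]=\rho X_t$.

### A. Eve Can Approximate the Effect of the Reply

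Extend $\beta(f|y)=\Pr\{F=f|Y=y\}$ multilinearly to $y\in[-1,1]^k$. It remains a probability distribution in $f$. Define
$$\beta_t=\beta(F\,|\,Y^t,\theta\tilde Z_{t+1}^k),$$
which is positive almost surely. As a function of its $t$-th coordinate $y$, it is proportional to $1+u_ty$. Here $|u_t|\le1$, and $u_t$ depends only on $(F,Y^{t-1},\tilde Z_{t+1}^k)$. Thus
$$\frac{\beta_t}{\beta_{t-1}}=\frac{1+u_tY_t}{1+u_t\theta\tilde Z_t}.$$

For $x=\pm1$, let $P_{t,x}$ be the sign distribution proportional to $(1+\rho xy)(1+u_ty)$. Let $e_t$ be the mean of $P_{t,X_t}$, and let $d_t=\mathbf E[Y_t|X,F,Y^{t-1}]$. Put
$$\Gamma=\sum_t\mathbf ED(d_t\|\rho X_t)=I(F;Y|X)\le m,\qquad\Lambda=\sum_t\mathbf ED(d_t\|e_t).$$

Since $-\mathbf E\ln\beta_0\ge H(F|\tilde Z)\ge H(F|X)$ and $-\mathbf E\ln\beta_k=H(F|Y)$, we have $\mathbf E\ln(\beta_k/\beta_0)\ge\Gamma$. On the other hand,
$$\mathbf E\ln\frac{\beta_t}{\beta_{t-1}}=\mathbf ED(d_t\|\rho X_t)-\mathbf ED(d_t\|e_t)+\mathbf E\ln\frac{1+u_t\rho X_t}{1+u_t\theta\tilde Z_t}.$$
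Given $(X,u_t)$, the variable $\theta\tilde Z_t$ has mean $\rho X_t$. Taylor's formula bounds the last term by $\theta^2\mathbf Eu_t^2/(2(1-\theta)^2)\le\theta^2\mathbf Eu_t^2$. Summing gives
$$\Lambda\le\theta^2\sum_t\mathbf Eu_t^2.$$

Moreover,
$$|e_t-\rho X_t|=\frac{|u_t|(1-\rho^2)}{1+u_t\rho X_t}\ge(1-\rho)|u_t|.$$
The triangle inequality and (2) give $\sum_t\mathbf Eu_t^2\le5(\Gamma+\Lambda)$. Therefore
$$\Lambda\le6\theta^2m\le96m/Q.\tag{12}$$

### B. Reduction to Conditional Means

Let $P_t$ be the law of $Y_t$, and $a_t$ the mean of $X_t$, both given $(U,\tilde Z,F,Y^{t-1})$. Let $\bar a_t=\mathbf E[X_t|\tilde Z]$ and
$$R_a=\tfrac{1+a}2P_{t,1}+\tfrac{1-a}2P_{t,-1}.$$
Given $(X,F)$, the pair $(U,\tilde Z)$ is independent of $Y$. Convexity then gives $\sum_t\mathbf ED(P_t\|R_{a_t})\le\Lambda$.

The distributions $P_{t,1}$ and $P_{t,-1}$ differ pointwise by a factor of at most $((1+\rho)/(1-\rho))^2\le1+6\rho$. Hence $|R_a-R_{\bar a}|\le3\rho|a-\bar a|R_{\bar a}$. The variational inequality $\mathbf E_P\phi\le D(P\|R)+\ln\mathbf E_Re^\phi$, with $\phi=\ln(R_{a_t}/R_{\bar a_t})$, yields
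$$D(P_t\|R_{\bar a_t})\le2D(P_t\|R_{a_t})+9\rho^2(a_t-\bar a_t)^2.$$
Since $R_{\bar a_t}$ depends only on $(\tilde Z,F,Y^{t-1})$, the chain rule gives
$$I(U;Y|\tilde Z,F)\le2\Lambda+9\rho^2\sum_t\mathbf E(a_t-\bar a_t)^2.\tag{13}$$

### C. The Choice of $p$

This step is the area argument for erasures [15]. Let $T=(U,F,Y)$. By (10), $I(T;X)\le m_1+H(K)+m_3\le2m+\eta$.

Let $Z_t^\circ$ be the symbol of correlation $\sigma/2$ before erasure. The information $I(T;\tilde Z)$ is affine in each coordinate's probability of being kept, so
$$\frac{d}{dp}I(T;\tilde Z)=\sum_tI(T;Z_t^\circ|\tilde Z_{\ne t}).$$
For some $p\in[1/2,1]$ this derivative is at most $2I(T;X)$. For that $p$, (3) gives
$$\sum_t\mathbf E\big(\mathbf E[X_t|T,\tilde Z_{\ne t}]-\mathbf E[X_t|\tilde Z_{\ne t}]\big)^2\le16\,I(T;X)/\sigma^2.$$

Observing $\tilde Z_t$ changes both means by the same map $a\mapsto(a+s)/(1+sa)$, where $s=\sigma\tilde Z_t/2$. Its Lipschitz constant is at most $3$. By Jensen's inequality,
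$$\sum_t\mathbf E(a_t-\bar a_t)^2\le\sum_t\mathbf E\big(\mathbf E[X_t|T,\tilde Z]-\bar a_t\big)^2\le288(m+\eta)/\sigma^2.$$
Substituting this and (12) into (13) gives $(192+2592)(m+\eta)/Q$. ∎
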